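# Worst-case limits of Δχ²-based compatibility tests with a common prior on many nuisance parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The statistics PG\* and PG⁺ test whether $N$ data sets with a common prior are compatible. Both are computed from a table of $N+1$ numbers: the $\Delta\chi^2$ of each data set at the global best fit, and the pull of the prior at that point. We ask how much can be gained by using any other function of this table. We work in the linear Gaussian model, consider tension in the $p$ parameters without a prior, take the worst case over covariance matrices, and let the number $q$ of nuisance parameters tend to infinity. For $N=o(p+q)$ the average of PG\* and PG⁺ is optimal, including the constant. If also $p=o(q)$, it lowers the detectable tension of either statistic by the factor $\sqrt{4N/(N+3)}$. For $N$ at most polynomial in $q$, no function of the table improves on PG\* by more than the factor $4+2\sqrt2$. Within this range, the factor is attained once $N\ge(p+q)^3$, by a test that uses the scatter of the individual $\Delta\chi^2$ values.

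## 1 Introduction

Before data sets are combined in a global fit, one would like to know whether they agree. The Parameter Goodness-of-fit (PG) test of Maltoni and Schwetz [1] answers this for independent data sets by adding up the increases in $\chi^2$ that the global fit forces on them. Coloma, Maltoni and Schwetz [2] extended it to data sets that share a prior on some nuisance parameters. They proposed two statistics, PG\* and PG⁺, which differ in how often the prior is counted. They derived the null distributions and compared the power of the two tests in examples. The tests have since been applied to neutrino oscillation data [4].

Ref. [2] leaves a systematic study of alternative hypotheses aside, and one may ask whether the same fits could be put to better use. The prior could be given a different weight, possibly depending on the covariance matrices. One could also inspect the contribution of each data set separately, as suggested for the original test in Ref. [1].

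Here we determine the limits of all such improvements. We consider $N$ data sets in the linear Gaussian model, with $p$ unconstrained parameters and $q$ nuisance parameters. Under the alternative the data sets disagree on the unconstrained parameters, as in "case II" of Ref. [2]. The figure of merit is the smallest tension that is detected with a prescribed power, in the worst case over covariance matrices. For $q\to\infty$ we prove the following.

- If $N=o(p+q)$, the best use of the table of $\Delta\chi^2$ values is to average PG\* and PG⁺. For $p=o(q)$ the gain is $\sqrt{4N/(N+3)}$, which is $1.26$ for two data sets and approaches 2 for many (Theorems 1 and 2).
- If $(p+q)^3\le N\le q^{O(1)}$, the best possible gain over PG\* is $4+2\sqrt2\approx6.83$. It requires a nonlinear statistic (Theorem 3).
- A larger gain over PG\* is impossible for every $N\le q^{O(1)}$ (Corollary).

The lower bounds rest on nuisance parameters that no single data set determines, although the combined fit does. A fluctuation of the prior along these parameters raises all the $\Delta\chi^2$ values together, and so imitates a tension.

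The revised version [3] of Ref. [2] discusses which tensions each statistic responds to. It also adds a likelihood-ratio test, PG$^{\rm LR}$, related to the parameter splits of Ref. [5]. That test needs an additional fit, and our bounds show that the table cannot replace this fit when $q$ is large. In statistics, the closest work we know is by Szabó, van der Vaart, Vuursteen and van Zanten [6]. They find, up to logarithmic factors, the cost of reducing each of many independent studies to one number. Kotekal and Gao [7] obtain detection rates under a shared random effect when the full data are available. In our problem the numbers are prescribed, they are dependent through the prior, and we obtain exact asymptotic constants. The minimax formulation is standard [8], as is the moment-matching method [9, 10] used in section 5.2.

The paper is organised as follows. Section 2 fixes the notation, and section 3 treats the averaged statistic. In section 4 we construct least favourable covariance matrices and prove that the average is optimal for few data sets. Section 5 deals with many data sets. We compare the tests in section 6 and summarise in section 7. Two lemmas on distances between distributions are proved in appendix A.

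## 2 Setup and definition of the test statistics

Let $N\ge2$, $p,q\ge1$ and $n=p+q$. The parameters are $x=(\theta,\xi)\in\mathbb R^p\times\mathbb R^q$, with $\xi$ normalised so that the prior has unit covariance. We assume throughout that

$$
\chi^2_S(x)=\chi^2_{S,\min}+(x-\hat x_S)^TV_S^{-1}(x-\hat x_S),\qquad \Delta\chi^2_P(\xi)=|\xi-\hat\xi_P|^2 \tag{2.1}
$$

for $S=1,\dots,N$. A *configuration* is a list of known positive definite matrices $V_1,\dots,V_N$.

Put $\chi^2_{SP}=\chi^2_S+\Delta\chi^2_P$, and let $\hat x_{\rm all}$ minimise $\sum_S\chi^2_S+\Delta\chi^2_P$. The *table* consists of the numbers

$$
D_S=\chi^2_{SP}(\hat x_{\rm all})-\chi^2_{SP,\min}\quad(S=1,\dots,N),\qquad \delta=\Delta\chi^2_P(\hat\xi_{\rm all}). \tag{2.2}
$$

For $0\le c\le N-1$ define

$$
T_c=\sum_SD_S-(N-1-c)\,\delta . \tag{2.3}
$$

The statistics of Ref. [2] are PG\* $=T_0$ and PG⁺ $=T_{N-1}$. We call their average $T_{(N-1)/2}$ the PG° statistic.

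**Hypotheses.** The estimates are independent, with $\hat x_S\sim\mathcal N((\bar\theta_S,\bar\xi),V_S)$ and $\hat\xi_P\sim\mathcal N(\bar\xi,I)$. The null hypothesis $H_0$ is that all $\bar\theta_S$ are equal. The *tension* $\Lambda$ is the value of PG\* on the Asimov data, that is, with every estimate replaced by its mean. It vanishes exactly under $H_0$.

**Thresholds.** Fix error rates $\alpha,\beta\in(0,1/2)$. With $\Phi$ the standard normal distribution function, put $z_\alpha=\Phi^{-1}(1-\alpha)$ and $z=z_\alpha+z_\beta$. The *threshold* of a test in a given configuration is the infimum of all $L$ such that its power is at least $1-\beta$ whenever $\Lambda\ge L$.

We denote by $\Lambda_*$, $\Lambda_+$ and $\Lambda_\circ$ the suprema over configurations of the thresholds of PG\*, PG⁺ and PG°. Each of these tests rejects above the exact $(1-\alpha)$-quantile of its null distribution. The benchmark is

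$$
\Lambda_{\rm opt}=\sup_{\text{configurations}}\ \ \inf_{\text{level-}\alpha\text{ tests based on the table}}\ (\text{threshold}). \tag{2.4}
$$

The tests in (2.4) may be randomised and may depend on the configuration in any way. All limits refer to sequences of $(N,p,q)$ with $q\to\infty$, and $a\simeq b$ means $a/b\to1$.

**Residuals.** Let $J_S=[(V_S)_{\xi\xi}]^{-1}$ and

$$
H_S=(I+J_S)^{-1},\qquad A_S=I-H_S=J_SH_S .
$$

Both $H_S$ and $A_S$ lie between $0$ and $I$. Completing the square in $\theta$ gives $x^TV_S^{-1}x=|L_Sx|^2+|J_S^{1/2}\xi|^2$, where the $p\times n$ matrix $L_S$ has an invertible $\theta$ block. The standardised residuals of the global fit are

$$
r_S=(r_S^\theta,r_S^\xi)=\big(L_S(\hat x_S-\hat x_{\rm all}),\ J_S^{1/2}(\hat\xi_S-\hat\xi_{\rm all})\big),\qquad y=\hat\xi_P-\hat\xi_{\rm all}.
$$

As in any linear least-squares fit, the vector $r=(r_1,\dots,r_N,y)$ is independent of $\hat x_{\rm all}$ and has the form

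$$
r=v+Rg . \tag{2.5}
$$

Here $v$ is its mean, $g$ is standard normal in $\mathbb R^{Nn+q}$, and $R$ is an orthogonal projector with an $n$-dimensional kernel.

The standardised discrepancy between data set $S$ and the prior [2] is

$$
d_S=A_S^{1/2}(\hat\xi_S-\hat\xi_P)=H_S^{1/2}r^\xi_S-A_S^{1/2}y .
$$

It is standard normal under all our hypotheses, and $\chi^2_{SP,\min}=\chi^2_{S,\min}+|d_S|^2$. Hence $D_S=|r_S|^2+|y|^2-|d_S|^2$, which gives

$$
D_S=|r_S^\theta|^2+|A_S^{1/2}r_S^\xi+H_S^{1/2}y|^2,\qquad\delta=|y|^2, \tag{2.6}
$$

$$
T_c=|r|^2-\sum_S|d_S|^2+c\,|y|^2 . \tag{2.7}
$$

In particular $\Lambda=|v|^2$.

## 3 The PG° test statistic

### 3.1 The variance under the null hypothesis

Define

$$
\sigma_*^2=2(N-1)p+2N(N-1)q,\qquad \sigma_\circ^2=2(N-1)p+\tfrac12(N-1)(N+3)q . \tag{3.1}
$$

**Proposition.** *For all $N,p,q$ and every configuration, the null variances of PG\*, PG° and PG⁺ are at most $\sigma_*^2$, $\sigma_\circ^2$ and $2N(N-1)n$, respectively.*

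*Proof.* Let $\kappa=\operatorname{Cov}(y)$. It is a diagonal block of $R$, so $0\le\kappa\le I$. For $S\ne S'$ we have $\operatorname{Cov}(d_S,d_{S'})=A_S^{1/2}A_{S'}^{1/2}$. Since $d_S$ is independent of $\hat x_{\rm all}$, we also have $\operatorname{Cov}(d_S,y)=\operatorname{Cov}(d_S,\hat\xi_P)=-A_S^{1/2}$.

For centred jointly Gaussian vectors with cross-covariance $C$, the covariance of their squared norms is $2\operatorname{tr}CC^T$. In particular, under $H_0$, $\operatorname{Cov}(|r|^2,|u|^2)=2\operatorname{tr}\operatorname{Cov}(u)$ for any linear function $u$ of $r$. Applying this to (2.7), with $\operatorname{rank}R=(N-1)p+Nq$, we find

$$
\tfrac12\operatorname{Var}T_c=(N-1)p+\sum_{S\ne S'}\operatorname{tr}A_SA_{S'}-2c\sum_S\operatorname{tr}A_S+2c\operatorname{tr}\kappa+c^2\operatorname{tr}\kappa^2 . \tag{3.2}
$$

The first sum runs over ordered pairs. Each of its terms is at most $q$, which settles $c=0$.

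For $c=(N-1)/2$ the two sums combine to give

$$
\tfrac12\operatorname{Var}T_c=(N-1)p-\sum_{S\ne S'}\operatorname{tr}A_SH_{S'}+(N-1)\operatorname{tr}\kappa+\tfrac14(N-1)^2\operatorname{tr}\kappa^2 .
$$

The trace of a product of two positive semidefinite matrices is non-negative, so the right-hand side is at most $\sigma_\circ^2/2$.

Finally, (2.7) can be written as

$$
T_c=r^TKr,\qquad K=I-\sum_SP_S+cP_0, \tag{3.3}
$$

where $P_S$ and $P_0$ are the orthogonal projectors with $|P_Sr|=|d_S|$ and $|P_0r|=|y|$. Thus $\|K\|\le N$, and under $H_0$ the statistic $T_c$ is a sum of independent $\chi^2_1$ variables with weights of modulus at most $N$. For PG⁺ the weights are non-negative, and their sum is the mean $(N-1)(p+\operatorname{tr}\kappa)\le(N-1)n$. This gives the third bound. ∎

### 3.2 Detection thresholds

**Theorem 1.** *Let $q\to\infty$, with $N$ and $p$ arbitrary. Then*

$$
\Lambda_\circ\simeq z\sigma_\circ,\qquad\Lambda_*\simeq z\sigma_*,\qquad\Lambda_+\ge(1-o(1))\,z\sigma_* .
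$$

*If $p=o(q)$, then also $\Lambda_+\simeq z\sigma_*$.*

*Proof of the upper bounds.* Let $\sigma^2$ be the variance bound in the Proposition. In each case $\sigma^2\ge N^2q/2$, so $N=o(\sigma)$. Fix $a>1$ and take any sequence of configurations and alternatives with $\Lambda\ge az\sigma$.

Each $d_S$ has mean zero, so $P_Sv=0$ and $Kv=(I+cP_0)v$. The number $\ell=v^TKv$ therefore satisfies $\ell\ge\Lambda$ and $|Kv|^2\le N\ell$. By (2.5),

$$
T_c=Q+2(Kv)^TRg+\ell,\qquad Q=g^TRKRg,
$$

and $Q$ has the null distribution of $T_c$. The middle term has variance at most $4N\ell=o(\ell^2)$. Hence $T_c\ge Q+(1-o_P(1))\Lambda$.

Pass to a subsequence along which $\operatorname{Var}Q/\sigma^2\to\tau^2\le1$. The weights of $Q$ are $o(\sigma)$, so by Lyapunov's theorem $(Q-\mathbb EQ)/\sigma$ tends to $\mathcal N(0,\tau^2)$. The critical value is then $\mathbb EQ+\tau z_\alpha\sigma+o(\sigma)$. The limiting power is at least $\Phi(az/\tau-z_\alpha)>1-\beta$, where this expression is read as 1 if $\tau=0$.

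The worst-case threshold is thus at most $(1+o(1))z\sigma$. For PG⁺, note that $2N(N-1)n\simeq\sigma_*^2$ when $p=o(q)$. ∎

The lower bounds are proved in section 4.2.

## 4 Least favourable configurations

### 4.1 Hidden nuisance parameters

We declare $k$ of the nuisance parameters *hidden* and write them as $\zeta_l$. All other parameters $x_j$ are *open*. We make three choices.

- Each open parameter is assigned a data set, its *anchor*.
- Each hidden parameter is assigned a pair $(S,j)$, its *link*, where $S$ is not the anchor of $x_j$. Different hidden parameters have different links. All remaining pairs $(S,j)$ in which $S$ is not the anchor of $x_j$ are called *free*.
- Each data set $S$ and hidden parameter $\zeta_l$ are assigned a number $h_{Sl}\in(0,1]$.

For $\varepsilon>0$, data set $S$ consists of the following $n$ independent measurements.

| Measured quantity | Error | Included for |
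|---|---|---|
| $x_j$ | $\varepsilon^3$ | $j$ anchored at $S$ |
| $x_j$ | $\varepsilon^2$ | $(S,j)$ free |
| $x_j+\varepsilon\zeta_l$ | $\varepsilon^2$ | $(S,j)$ the link of $\zeta_l$ |
| $\zeta_l$ | $(h_{Sl}^{-1}-1+\varepsilon^2)^{-1/2}$ | every $l$ |

This defines a configuration. The combined fit determines $\zeta_l$ to order $\varepsilon$, by comparing its link with the corresponding anchor. No single data set can make that comparison.

Let $Z_{Sj}$ (first three rows) and $Z'_{Sl}$ (last row) be the measured values divided by their errors, and write $G=\hat\xi_P$.

**Lemma 1.** *As $\varepsilon\to0$, the entries of the table, viewed as quadratic forms in $(Z,Z',G)$, converge to*

$$
D_S=\sum_{j:\,(S,j)\text{ free}}Z_{Sj}^2+\sum_l\Big(\sqrt{1-h_{Sl}}\,Z'_{Sl}+\sqrt{h_{Sl}}\,G_l\Big)^2,\qquad\delta=|G|^2 . \tag{4.1}
$$

*Proof.* Suppose the coefficients of a quadratic function converge and the limit has a positive definite Hessian. Then its minimiser and its minimum converge as well. We use this twice, with $(Z,Z',G)$ held fixed.

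In the global fit substitute $x_j=\varepsilon^3u_j$ and $\zeta_l=\varepsilon u'_l$. An anchor term equals $(u_j-Z_{Sj})^2$, and a link term tends to $(u_l'-Z_{Sj})^2$. All other terms tend to limits that do not depend on $(u,u')$. At the minimum the anchor and link terms therefore vanish in the limit, so

$$
\chi^2_S(\hat x_{\rm all})\to\sum_{j\text{ free}}Z_{Sj}^2+\sum_lZ'^{\,2}_{Sl},\qquad\delta\to|G|^2 .
$$

In the fit of $S$ and the prior, use as variables the $\zeta_l$ and the quantities in the first three rows divided by their errors. In these variables each $x_j$ is a linear function whose coefficients tend to zero. The prior terms of the open nuisance parameters therefore tend to $G_j^2$, and the terms from the first three rows can be set to zero. In the limit each hidden parameter contributes

$$
\min_\zeta\Big[\big(\sqrt{h^{-1}-1}\;\zeta-Z'\big)^2+(\zeta-G_l)^2\Big]=\big(\sqrt h\,Z'-\sqrt{1-h}\,G_l\big)^2 ,
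$$

where $h=h_{Sl}$ and $Z'=Z'_{Sl}$. Subtracting the limit of $\chi^2_{SP,\min}$ from that of $\chi^2_S(\hat x_{\rm all})+\delta$ gives (4.1). ∎

By Lemma 3 in appendix A, the distribution of the table converges in total variation, provided the map (4.1) has full rank at some point. We will use only finitely many alternatives for each $(N,p,q)$. We can thus choose $\varepsilon$ so small that all errors in total variation and in $\Lambda$ are below $1/q$, and work directly with (4.1).

### 4.2 The lower bounds in Theorem 1

Let $\vartheta$ be the first component of $\theta$. Apply the construction to the other $n-1$ parameters, with all $h_{Sl}=1$ and $k=\lfloor cq/N\rfloor$. There are enough pairs for the links, because $k\le(N-1)(q-k)$.

In addition, let data set $S$ measure $\vartheta$ independently with error $1/w_S$, where $w=(N-1,1,\dots,1)$. Under the alternative, the true values of $\vartheta$ in units of these errors are

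$$
\mu=\sqrt\lambda\,(-1,1,\dots,1).
$$

All other true values are zero. Since $\mu$ is orthogonal to $w$, the tension is $\Lambda=N\lambda$. The limiting table is

$$
D_S=X+W_S+(e_S+\mu_S)^2,\qquad\delta=X+Y . \tag{4.2}
$$

Here $X\sim\chi^2_k$ and $Y\sim\chi^2_{q-k}$ come from the hidden and the open components of $G$. The variable $W_S$ is $\chi^2$ with one degree of freedom per free pair of $S$. The vector $e$ is the projection of a standard normal $Z\in\mathbb R^N$ orthogonal to $w$. These variables are independent.

It follows that

$$
T_c=W+(1+c)X-(N-1-c)Y,
$$

where $W$ is non-central $\chi^2$ with $(N-1)n-Nk$ degrees of freedom and non-centrality $\Lambda$. Under $H_0$,

$$
\tfrac12\operatorname{Var}T_c=(N-1)n+(N-1-c)^2q+N(2c+1-N)k .
$$

The variance equals $\sigma_*^2$ for PG\* and $\sigma_\circ^2$ for PG°. For PG⁺ it is $(1-o(1))\sigma_*^2$.

Let $\sigma^2$ denote this variance, and take $\Lambda=az\sigma$ with $0<a<1$. As in section 3.2, $T_c$ is asymptotically normal, and the alternative shifts it by $\Lambda+O_P(\sqrt\Lambda)$. The power tends to $\Phi(az-z_\alpha)<1-\beta$. Lemma 3, applied to the single non-zero form $T_c$, transfers this to small $\varepsilon>0$. Letting $a\to1$ completes the proof of Theorem 1. ∎

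### 4.3 A lower bound for all tests based on the table

**Theorem 2.** *If $q\to\infty$ and $N=o(p+q)$, then $\Lambda_{\rm opt}\simeq\Lambda_\circ\simeq z\sigma_\circ$.*

*Proof.* Since $\Lambda_{\rm opt}\le\Lambda_\circ$, only the lower bound is needed. We use (4.2) with $k=\lfloor(N-1)q/(2N)\rfloor$ and $\Lambda=az\sigma_\circ$, where $0<a<1$. Then $\lambda^2=O(n)$.

Number the $n-1-k\ge k$ open parameters other than $\vartheta$. Reading data set labels modulo $N$, anchor $x_j$ at data set $j$ and give $\zeta_l$ the link $(l+1,l)$. If $\nu_S-1$ is the number of free pairs of $S$, then

$$
\nu_S=\nu+O(1),\qquad\nu=\frac{(N-1)n-Nk}{N}\ge\frac n4 .
$$

Each $D_S$ contains a free measurement of its own, and the open components of $G$ occur only in $\delta$. The rank condition of Lemma 3 therefore holds.

We now simplify the table in three steps, under both hypotheses. By Lemma 2 in appendix A, each step changes its distribution by $o(1)$ in total variation.

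*Step 1: replace $e_S$ by $Z_S$.* Write $Z=e+\Gamma\hat w$, where $\hat w=w/|w|$ and $\Gamma$ is standard normal and independent of $e$. Given $Z$, the replacement amounts to shifting $W_S$ by

$$
s_S=2\Gamma\hat w_S(e_S+\mu_S)+\Gamma^2\hat w_S^2 .
$$

We have $\mathbb E\sum_Ss_S^2\le4(1+\lambda)+3$. By Lemma 2(a), the cost is $O(\sqrt{(1+\lambda)/n})$.

*Step 2: turn the non-centrality into a shift.* The variables $D_S-X$ are now independent non-central $\chi^2_{\nu_S}(\lambda)$ variables. Replace them by $\tilde W_S+\lambda$, with $\tilde W_S\sim\chi^2_{\nu_S}$. By Lemma 2(b), the cost is $O(\sqrt N\lambda/n)=O(\sqrt{N/n})$.

*Step 3: pass to Gaussian variables.* Replace $\tilde W_S$, $X$ and $Y$ by normal variables with the same means and variances. By Lemma 2(c), the cost is $O(\sqrt{N/n+1/q})$.

The table is now $D_S=X+\tilde W_S+\lambda$ and $\delta=X+Y$, with $\lambda=0$ under $H_0$. For any real $u$, the alternative table is obtained from the null table by the shifts

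$$
\tilde W_S\to\tilde W_S+\lambda-u,\qquad X\to X+u,\qquad Y\to Y-u .
$$

A test based on the table is therefore a test between two Gaussian distributions with the same covariance. In units of the standard deviations, their squared distance is

$$
(\lambda-u)^2\sum_S\frac1{2\nu_S}+u^2\,\frac{q}{2k(q-k)} .
$$

The minimum over $u$ is asymptotic to

$$
\frac{\Lambda^2}{2N\nu+2N^2k(q-k)/q}\simeq\frac{\Lambda^2}{2(N-1)p+(N-1)q+\frac12(N^2-1)q}=\frac{\Lambda^2}{\sigma_\circ^2}=a^2z^2 .
$$

By the Neyman–Pearson lemma, every level-$\alpha$ test has power at most $\Phi(az-z_\alpha)+o(1)<1-\beta$. Now let $a\to1$. ∎

## 5 Many data sets

When $N$ is large, the scatter of the $D_S$ gives information on the fluctuation of the prior that their sum does not. This improves the constant, but only by a bounded factor. Put

$$
\gamma=\frac{2-\sqrt2}4=\frac1{4+2\sqrt2},\qquad\text{so that}\qquad 8\gamma(1-\gamma)=1 .
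$$

**Theorem 3.** *Let $q\to\infty$ and $N\to\infty$, with $N\le q^C$ for a fixed $C$. Then*

$$
\Lambda_{\rm opt}\ge(1-o(1))\,\gamma zN\sqrt{2q}.
$$

*If moreover $N\ge(p+q)^3$, then $\Lambda_{\rm opt}\simeq\gamma zN\sqrt{2q}\simeq\gamma\Lambda_*$.*

The last relation follows from Theorem 1, because $\sigma_*\simeq N\sqrt{2q}$ in that range. We prove the upper bound first.

### 5.1 A test based on the scatter

Assume $n^3\le N\le q^C$, and write $D=(D_1,\dots,D_N)$. Let $\Pi$ be the orthogonal projector in $\mathbb R^N$ whose kernel is spanned by $(1,\dots,1)$ and the vectors $((H_S)_{ij})_{S=1}^N$, $1\le i,j\le q$. Thus $\Pi D$ is the residual of a linear regression of $D_S$ on the entries of $H_S$. Define

$$
U=\gamma\Big(\sum_SD_S-N\delta\Big)+\frac{1-\gamma}4\,|\Pi D|^2 . \tag{5.1}
$$

Let $\sigma=\gamma N\sqrt{2q}$ and fix $b>0$. The test rejects if some entry of the table exceeds $4n$, or if $U>U_0+(z_\alpha+b)\sigma$. The constant $U_0$ is specified below.

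We show that for large $q$ this test has level at most $\alpha$, and power at least $1-\beta$ whenever $\Lambda\ge(z+2b)\sigma$. All estimates are uniform over configurations and alternatives.

**Large entries.** By (2.5) and (2.6), each entry is the squared norm of a Gaussian vector of dimension at most $n$ and covariance at most $I$. The centred part of such a vector has norm above $2\sqrt n$ with probability at most $e^{-n/2}$, and $(N+1)e^{-n/2}\to0$.

Under $H_0$ the first rejection rule therefore has probability $o(1)$. If some Asimov entry exceeds $16n$, it rejects with probability $1-o(1)$. We may thus assume that all Asimov entries are at most $16n$. Then $\max_SD_S\le36n$ with probability $1-o(1)$.

**Decoupling.** Let $E$ be the span of $\ker R$ and the $y$ coordinates, so that $\dim E\le2n$. Obtain $g'$ from $g$ by replacing its component in $E$ with an independent copy. Since $y$ depends only on the component that was replaced, $g'$ is standard normal and independent of $y$. Since $R$ is the identity on $E^\perp$, we have $\mathbb E|Rg-g'|^2\le4n$.

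Define $D'_S$ by (2.6), with $v_S+g'_S$ in place of $r_S$ and with $y$ unchanged. Then $|\sqrt{D_S}-\sqrt{D'_S}|\le|(Rg-g')_S|$, and hence

$$
|D-D'|=O_P(n). \tag{5.2}
$$

Write $y=y_0+\tilde y$ with $y_0=\mathbb Ey$, so that $\tilde y\sim\mathcal N(0,\kappa)$. The data sets and the prior share the same true $\xi$, so $v^\xi_S=J_S^{1/2}y_0$. Therefore $D_S'=|B_Sg'_S+f_S|^2$, where

$$
B_S=\operatorname{diag}(I,A_S^{1/2}),\qquad f_S=\big(v_S^\theta,\ H_S^{-1/2}y_0+H_S^{1/2}\tilde y\big).
$$

Given $y$, the $D'_S$ are independent, with means and variances

$$
m_S=\operatorname{tr}B_S^2+|f_S|^2,\qquad s_S=2\operatorname{tr}B_S^4+4|B_Sf_S|^2 .
$$

With probability $1-o(1)$ we have $|\tilde y|\le2\sqrt n$. On this event $|f_S|\le6\sqrt n$, so $s_S=O(n)$ and the conditional fourth central moments are $O(n^2)$.

**Concentration.** Put $e=D'-m$. Chebyshev's and Markov's inequalities give

$$
\sum_Se_S=O_P(\sqrt{Nn}),\qquad|e|^2=\sum_Ss_S+O_P(n\sqrt N),\qquad|(I-\Pi)e|^2=O_P(n^3).
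$$

The last estimate uses $\operatorname{rank}(I-\Pi)\le1+q^2$.

Under $H_0$ we have $m_S=n-\operatorname{tr}H_S+y^TH_Sy$, so $\Pi m=0$ and $\Pi D'=\Pi e$. If $\Pi m\ne0$, let $u$ be the unit vector along it. Discarding the component along $u$ gives $|\Pi D'|^2\ge|\Pi e|^2-(u^Te)^2$, and $(u^Te)^2=O_P(n)$.

As $n^3\le N$, in either case $|\Pi D'|^2\ge\sum_Ss_S-O_P(N)$. Replacing $D'$ by $D$ costs $O_P(n\sqrt{Nn})=O_P(N)$ in this bound, by (5.2) and $\sum_Ss_S=O_P(Nn)$. Likewise $\sum_SD_S=\sum_Sm_S+O_P(N)$. We conclude that

$$
U\ge\Psi-O_P(N),\qquad\Psi=\gamma\sum_Sm_S+\frac{1-\gamma}4\sum_Ss_S-\gamma N|y|^2 . \tag{5.3}
$$

Under $H_0$ the same estimates give $U=\Psi+O_P(N)$. Note that $N=o(\sigma)$.

**Signal and noise.** We expand $\Psi$, using $A_SH_S^{-1}=H_S^{-1}-I=J_S$ and

$$
\Lambda=\sum_S\big(|v_S^\theta|^2+y_0^TJ_Sy_0\big)+|y_0|^2 .
$$

The result is

$$
\Psi=\Psi_0+\Lambda-|y_0|^2+2(1-\gamma)\Big(\sum_SA_Sy_0\Big)^{T}\tilde y+\tilde y^T\Big(\sum_S\pi(H_S)\Big)\tilde y , \tag{5.4}
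$$

where $\Psi_0=\sum_S[\gamma\operatorname{tr}B_S^2+\frac12(1-\gamma)\operatorname{tr}B_S^4]$ and

$$
\pi(h)=h-(1-\gamma)h^2-\gamma .
$$

The polynomial $\pi$ is concave, with $\pi(0)=-\gamma$, $\pi(1)=0$ and maximum $\frac1{4(1-\gamma)}-\gamma=\gamma$. Thus $|\pi|\le\gamma$ on $[0,1]$.

The last term of (5.4) is therefore a sum of $q$ independent $\chi_1^2$ variables with weights of modulus at most $\gamma N$. Its distribution is the same under all hypotheses, and we let $U_0$ be its mean plus $\Psi_0$. After centring and dividing by $\sigma$, it converges along subsequences to $\mathcal N(0,\tau^2)$ with $\tau\le1$.

The two remaining error terms vanish under $H_0$. Under the alternative, $|y_0|^2\le16n=o(\sigma)$. Since $A_S^2\le J_S$, the Cauchy–Schwarz inequality gives $|\sum_SA_Sy_0|^2\le N\Lambda$, so the term linear in $\tilde y$ is $O_P(\sqrt{N\Lambda})=o_P(\Lambda)$.

The limiting level is thus at most $1-\Phi(z_\alpha+b)<\alpha$, and the limiting power is at least $\Phi(z_\beta+b)>1-\beta$. Letting $b\to0$ proves the upper bound in Theorem 3. ∎

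### 5.2 The lower bound

We construct a mixture of alternatives under which the table looks like a null table with a displaced prior fluctuation.

**Configuration.** Let $\eta=2-\sqrt2$ and fix $\rho\in(\eta^2,\eta)$. In the construction of section 4.1, take $q_0$ open nuisance parameters and two blocks of hidden ones, of sizes $q_1$ and $q_2$, where

$$
q_2=\lceil q^{3/4}\rceil,\qquad q_1\simeq\frac q{2-\rho},\qquad q_0\simeq\frac{(1-\rho)q}{2-\rho}.
$$

On the second block put $h_{Sl}=1$. On the first block put $h_{Sl}=h_S$, where $h_1=h_2=\rho$ and $h_S=\eta$ for $S\ge3$.

Data set 1 anchors all open parameters. One parameter $\zeta_0$ of the second block has the link $(2,\vartheta)$. All other links use open nuisance parameters, which is possible because $(N-1)q_0\ge q$ for large $N$.

**Alternatives.** Fix $a\in(0,1)$ and let $\Delta=az\sqrt{2q}/(2-\rho)$. The true value of $\zeta_0$ is $\sqrt{\rho\Delta}$. The true value of $\vartheta$ is $-\varepsilon\sqrt{\rho\Delta}$ for data set 2, and $\varepsilon^2\sqrt{\lambda_S}$ for each $S\ge3$. All other true values are zero. The $\lambda_S$ are drawn independently from a distribution with finite support, chosen below.

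The link measurement of $\zeta_0$ has mean zero. By Lemma 1 the limiting table is

$$
\begin{aligned}
D_S&=W_S+\mathbf 1_{S\ge3}\,\big(Z_S+\sqrt{\lambda_S}\big)^2+\big|\sqrt{1-h_S}\,Z_S'+\sqrt{h_S}\,G^{(1)}\big|^2+X_2,\\
\delta&=X_1+X_2+Y .
\end{aligned} \tag{5.5}
$$

Here $Z_S\in\mathbb R$ and $Z'_S,G^{(1)}\in\mathbb R^{q_1}$ are standard normal, the $W_S$ are central $\chi^2$ variables or zero, $X_2\sim\chi^2_{q_2}(\rho\Delta)$, and $Y\sim\chi^2_{q_0}$. These are independent, and $X_1=|G^{(1)}|^2$. The null table has $\lambda_S=0$ and a central $X_2$.

The rank condition of Lemma 3 holds, since $Z'_S$ occurs only in $D_S$, and $Y$ only in $\delta$. Evaluating $T_0$ on the Asimov data gives the limiting tension

$$
\Lambda=\sum_{S\ge3}\lambda_S+\rho\Delta . \tag{5.6}
$$

**Choice of the $\lambda_S$.** Define

$$
\psi(t)=\frac{\eta t}{1+2\eta t}-\frac{\rho t}{1+2t}=(\eta-\rho)t+2(\rho-\eta^2)t^2+O(t^3),
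$$

and put

$$
\tau=2\sqrt{(\rho-\eta^2)\Delta}\;t,\qquad F(\tau)=\exp\big\{\Delta[\psi(t)-(\eta-\rho)t]\big\}.
$$

For large $\Delta$, the function $F$ is analytic on the complex disc $|\tau|\le1$, and it converges there uniformly to $e^{\tau^2/2}$. Its derivatives at zero therefore converge to the standard normal moments.

Fix an integer $M>8(C+2)$. On the $M$ nodes of the Gauss–Hermite rule for $\mathcal N(0,1)$ there are unique real weights whose moments of orders $j=0,\dots,M-1$ equal $F^{(j)}(0)$, because the Vandermonde matrix is invertible. These weights converge to the Gauss–Hermite weights, which are positive. For large $q$ they thus define a random variable $\omega$, bounded independently of $q$.

The function $\mathbb Ee^{\omega\tau}-F(\tau)$ is uniformly bounded on the disc and vanishes to order $M$ at zero. By Schwarz's lemma,

$$
|\mathbb Ee^{\omega\tau}-F(\tau)|=O(|\tau|^M),\qquad|\tau|\le1 . \tag{5.7}
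$$

We draw the $\lambda_S$ as independent copies of

$$
\lambda=(\eta-\rho)\Delta+2\sqrt{(\rho-\eta^2)\Delta}\;\omega .
$$

This is positive for large $q$. By (5.6), every alternative in the mixture has $\Lambda\simeq N(\eta-\rho)\Delta$.

**Comparison with the null table.** By Lemma 2(b), we may replace the non-central $X_2$ by $X_2+\rho\Delta$, with $X_2$ now central. The cost is $O(\Delta/q_2)=o(1)$.

Let $\mathcal K(x_1,x_2,x_3)$ be the null distribution of the table given $(X_1,X_2,Y)=(x_1,x_2,x_3)$. We claim that the corresponding conditional distribution under the mixture is within $o(1)$, in total variation, of

$$
\mathcal K\big(x_1+\Delta,\ x_2,\ x_3-(1-\rho)\Delta\big), \tag{5.8}
$$

uniformly for $x_1\le2q$ and $x_3\ge\Delta$. These two conditions hold with probability $1-o(1)$.

The two distributions give $\delta$ the same value, and under both the $D_S$ are independent. It suffices to compare the $D_S$ one at a time, omitting the common independent term $W_S+x_2$.

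For $S=1,2$ we must compare

$$
(1-\rho)\,\chi^2_{q_1}\!\Big(\frac{\rho x_1}{1-\rho}\Big)+\rho\Delta\qquad\text{and}\qquad(1-\rho)\,\chi^2_{q_1}\!\Big(\frac{\rho(x_1+\Delta)}{1-\rho}\Big).
$$

By Lemma 2(b) their distance is $O(\Delta/q_1)=o(1)$.

For $S\ge3$ we use characteristic functions. Let $\phi(s)$ be that of

$$
Z_S^2+\big|\sqrt{1-\eta}\,Z'_S+\sqrt\eta\,G^{(1)}\big|^2+\rho\Delta\qquad\text{given } X_1=x_1 .
$$

It satisfies $|\phi(s)|\le[1+4(1-\eta)^2s^2]^{-q_1/4}$. With $t=is/(1-2is)$, the characteristic function is $\phi(s)\,\mathbb Ee^{\lambda t}$ under the mixture. Under (5.8) it is

$$
\phi(s)\exp\Big\{\frac{i\eta\Delta s}{1-2i(1-\eta)s}-i\rho\Delta s\Big\}=\phi(s)\,e^{\Delta\psi(t)} .
$$

In both expressions the factor multiplying $\phi$ has modulus at most one.

For $|s|\le q^{-3/8}$ we have $\operatorname{Re}t\le0$ and $|\tau|=O(q^{-1/8})$, so by (5.7) the two functions differ by $O(q^{-M/8})$. The integral of $|\phi|$ over $|s|>q^{-3/8}$ is $O(e^{-c'q^{1/4}})$ for some $c'>0$. By Fourier inversion, the two densities differ uniformly by $O(q^{-M/8})$.

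Both variables lie in $[0,q^2]$ except with probability $O(e^{-q})$. Their total variation distance is therefore $O(q^{2-M/8})$. The sum over at most $q^C$ data sets is $o(1)$, which proves the claim.

**Conclusion.** Up to $o(1)$ in total variation, the mixture is obtained from the null table by shifting $(X_1,Y)$ by $(\Delta,-(1-\rho)\Delta)$. By Lemma 2(c) we may treat $X_1$ and $Y$ as Gaussian. The squared length of the shift, in standard deviations, is

$$
\frac{\Delta^2}{2q_1}+\frac{(1-\rho)^2\Delta^2}{2q_0}\simeq\frac{(2-\rho)^2\Delta^2}{2q}=a^2z^2 .
$$

By the Neyman–Pearson lemma, every level-$\alpha$ test has average power at most $\Phi(az-z_\alpha)+o(1)<1-\beta$. Its power is then below $1-\beta$ at some alternative in the mixture, so

$$
\Lambda_{\rm opt}\ge(1-o(1))\,a\,\frac{\eta-\rho}{2-\rho}\,zN\sqrt{2q}.
$$

Let $a\to1$ and $\rho\to\eta^2$. Since $\eta(1-\eta)/(2-\eta^2)=\gamma$, this completes the proof of Theorem 3. ∎

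**Corollary.** *If $q\to\infty$ and $N\le q^C$ for a fixed $C$, with $p$ arbitrary, then $\limsup\Lambda_*/\Lambda_{\rm opt}\le4+2\sqrt2$.*

*Proof.* Every subsequence has a further subsequence on which $N/n$ either tends to zero or stays away from zero. In the first case, Theorems 1 and 2 give a ratio asymptotic to $\sigma_*/\sigma_\circ\le2$. In the second case $N\to\infty$ and $\sigma_*\simeq N\sqrt{2q}$, so Theorems 1 and 3 apply. ∎

## 6 Comparison of the test statistics

For fixed $p$ and $q\to\infty$, the worst-case thresholds are as follows.

| Test | Range of $N$ | Threshold in units of $z\sqrt{2q}$ |
|---|---|---|
| PG\* or PG⁺ | any | $\sqrt{N(N-1)}$ |
| PG° | any | $\frac12\sqrt{(N-1)(N+3)}$ |
| best function of the table | $N=o(q)$ | $\frac12\sqrt{(N-1)(N+3)}$ |
| best function of the table | $(p+q)^3\le N\le q^C$ | $N/(4+2\sqrt2)$ |

**Limiting cases.** PG° needs no new fit. By (3.3) its null distribution is a generalised $\chi^2$, so its $p$-values can be computed as in Ref. [2]. It also shares the strong-prior limit of PG\* and PG⁺.

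Its advantage concerns the worst case, and it need not be the best of the three in a given configuration. For $N=2$ and $p=q=1$, formula (3.2) gives the following null variances.

| Limit | PG\* | PG° | PG⁺ |
|---|---|---|---|
| strong prior ($A_S,\kappa\to0$) | 2 | 2 | 2 |
| weak prior ($A_S,\kappa\to1$) | 6 | 4.5 | 4 |
| hidden nuisance parameter ($A_S\to0$, $\kappa\to1$) | 2 | 4.5 | 8 |

**The value of an additional fit.** The PG$^{\rm LR}$ test [3] compares the global fit with a fit in which each data set has its own $\theta$ and only $\xi$ is shared. Under our hypotheses its statistic is non-central $\chi^2$, with $(N-1)p$ degrees of freedom and non-centrality $\Lambda$. Its threshold is therefore of order $\sqrt{Np}$ in every configuration. For fixed $p$ and polynomially bounded $N$, Theorems 2 and 3 show that using only the table costs a factor of order $\sqrt{Nq}$ in the worst case.

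**Using the minima themselves.** The lower bounds remain valid if a test also sees the numbers $\chi^2_{SP,\min}$, provided the worst case is also taken over the numbers of data points. Indeed $\chi^2_{SP,\min}=\chi^2_{S,\min}+|d_S|^2$, where $\chi^2_{S,\min}$ is an independent central $\chi^2$ variable. By Lemma 2(a), the shift $|d_S|^2$ becomes undetectable as its number of degrees of freedom grows.

## 7 Summary

We have studied how far PG\* and PG⁺ can be improved by other functions of the same $\Delta\chi^2$ table. The setting was the linear Gaussian model with tension in the unconstrained parameters, worst-case covariance matrices and $q\to\infty$. For $N=o(p+q)$, the average of the two statistics is asymptotically optimal. For polynomially bounded $N$, no function of the table gains more than a factor $4+2\sqrt2$ over PG\*, and within that range the test of section 5.1 attains this factor once $N\ge(p+q)^3$.

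Several cases are not settled here. For $N$ between orders $p+q$ and $(p+q)^3$, and polynomial in $q$, our results only place the optimal gain between $2$ and $4+2\sqrt2$. The variance bounds hold for all $N,p,q$, but we do not claim optimal power for small $q$. We have not considered tension between the data and the prior, or tests that use further output of the fits, such as the best-fit points or the prior pulls of the individual fits.

## A Distances between distributions

For densities $f$ and $\tilde f$, let $d_H=\|\sqrt f-\sqrt{\tilde f}\|_2$ be the Hellinger distance. We use three standard facts.

- The total variation distance is at most $d_H$.
- $d_H^2$ is subadditive over product distributions.
- $d_H^2$ is at most the Kullback–Leibler divergence.

**Lemma 2.** *Let $\nu\ge8$, $s\in\mathbb R$ and $\lambda_0,\lambda\ge0$. Then:*

*(a) $d_H(\chi^2_\nu,\ \chi^2_\nu+s)\le|s|/\sqrt\nu$;*

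*(b) $d_H\big(\chi^2_\nu(\lambda_0+\lambda),\ \chi^2_\nu(\lambda_0)+\lambda\big)\le\lambda/\nu$;*

*(c) $d_H\big(\chi^2_\nu,\ \mathcal N(\nu,2\nu)\big)=O(\nu^{-1/2})$.*

*Proof.* Consider a path of densities $f_t$ with Fisher information $I(t)=\int(\partial_tf_t)^2/f_t$. By Minkowski's inequality, the Hellinger distance between its endpoints is at most $\frac12\int\sqrt{I(t)}\,dt$.

(a) For the location family and $X\sim\chi^2_\nu$,

$$
I=\frac14\,\mathbb E\Big(\frac{\nu-2}X-1\Big)^2=\frac1{2(\nu-4)}\le\frac1\nu .
$$

(b) The density $f_{\nu,t}$ of $\chi^2_\nu(t)$ is a mixture of the central densities with $\nu+2j$ degrees of freedom, with Poisson$(t/2)$ weights. It satisfies

$$
\partial_tf_{\nu,t}=\tfrac12(f_{\nu+2,t}-f_{\nu,t}),\qquad\partial_xf_{\nu,t}=\tfrac12(f_{\nu-2,t}-f_{\nu,t}).
$$

The density of $\chi^2_\nu(t)-t$ therefore has $t$-derivative $\frac12(f_{\nu+2,t}-2f_{\nu,t}+f_{\nu-2,t})$, evaluated at $x+t$. Apply the Cauchy–Schwarz inequality to the mixture. With $X_m\sim\chi^2_m$, this gives

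$$
I(t)\le\sup_{m\ge\nu}\frac14\,\mathbb E\Big(\frac{X_m}m-2+\frac{m-2}{X_m}\Big)^2=\sup_{m\ge\nu}\frac2{m(m-4)}\le\frac4{\nu^2}.
$$

Now integrate from $t=\lambda_0$ to $t=\lambda_0+\lambda$.

(c) The means and variances agree, so the Kullback–Leibler divergence of $\chi^2_\nu$ from the normal distribution is the difference of their entropies. The normal entropy is $\frac12\log(4\pi e\nu)$. The entropy of $\chi^2_\nu$ is

$$
\frac\nu2+\log\big(2\Gamma(\nu/2)\big)+\Big(1-\frac\nu2\Big)\frac{\Gamma'(\nu/2)}{\Gamma(\nu/2)} .
$$

By Stirling's formula the two differ by $O(1/\nu)$. ∎

The next fact is known in much greater generality, see for example Ref. [11]. We include a proof of the case we need.

**Lemma 3.** *Let $Q_\varepsilon:\mathbb R^d\to\mathbb R^m$ be polynomial maps of degree at most two whose coefficients converge to those of $Q$. Suppose the Jacobian of $Q$ has rank $m$ at some point. If $g$ is standard normal, then $Q_\varepsilon(g)\to Q(g)$ in total variation.*

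*Proof.* Append the same $d-m$ coordinates of $g$ to all the maps, chosen so that the Jacobian determinant of the extended $Q$ is not identically zero. This determinant is a polynomial, so it is non-zero almost everywhere.

Up to a set of arbitrarily small probability, we can then cover $\mathbb R^d$ by finitely many disjoint balls with the following property. The extended $Q$, and for small $\varepsilon$ the extended $Q_\varepsilon$, are diffeomorphisms on a neighbourhood of each closed ball.

Restrict the Gaussian measure to one ball. Its images under these maps have equal mass. By the change-of-variables formula, their densities converge pointwise outside the image of the boundary of the ball, which is a null set. Scheffé's lemma gives convergence in $L^1$. Summing over the balls and discarding the appended coordinates proves the claim. ∎

In our applications, the convergent means of the measurements are absorbed into the coefficients of $Q_\varepsilon$.
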